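# A Sharp Bound on the Number of Steps in Strictly Descent Local Optimization Runs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The guarantees for Larson and Wild's batch multistart algorithm require a strictly descent local solver: the objective may not increase along any segment joining consecutive iterates. We determine how many steps this requirement forces. Consider objectives with a 1-Lipschitz gradient on the unit cube in a fixed dimension $n\ge2$. In the worst case, the best strictly descent run from a prescribed starting point to an $\epsilon$-stationary point has $\Theta(\epsilon^{-(2-1/n)})$ steps. The lower bound holds for smooth functions with a single stationary point, even if the solver knows the function completely. The upper bound counts steps, not the evaluations needed to find them.

## 1 Introduction

This paper concerns the local optimization runs that a multistart method performs on the bound-constrained problem

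$$\underset{x}{\text{minimize}}\ f(x)\qquad\text{subject to }x\in\mathcal D=[0,1]^n,\tag{1}$$

where $n\ge2$ is fixed and $\nabla f$ is 1-Lipschitz. A run is *strictly descent* if $f$ is nonincreasing along the whole polygonal path through its iterates. We ask how few steps such a run can take.

**Why strictly descent runs?** A multistart method selects a starting point in order to explore a particular basin, and strict descent keeps the run from jumping over a ridge into another one. Larson and Wild [10] take this hypothesis from the analysis of Rinnooy Kan and Timmer [11]. Because their workers are limited and a run is never interrupted, they also assume that each run comes near a minimizer after finitely many evaluations [10, Assumption 3]. They conclude that each local minimum is found after finitely many batches, without a bound on the number. A quantitative version of that analysis must account for the length of a strictly descent run.

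**Why count steps?** The same authors propose better local solvers, which reuse the evaluation history or request several points at once. A lower bound on the number of segments in a descent path applies to all such solvers, as long as they remain strictly descent and honor their starting point. It also applies to solvers that have derivatives, exact line searches, or a formula for $f$.

We prove that the worst-case number of steps needed to reach an $\epsilon$-stationary point from a prescribed start is

$$\Theta\big(\epsilon^{-(2-1/n)}\big),\tag{2}$$

with constants depending only on $n$. On the square this is $\Theta(\epsilon^{-3/2})$, whereas $O(\epsilon^{-1/2})$ evaluations suffice when no descent path is required [8]. In the other direction, (2) shows that in every fixed dimension some descent path beats the classical $O(\epsilon^{-2})$ guarantee by a power of $\epsilon$.

Section 2 reviews earlier bounds and fixes notation. Section 3 constructs the functions that give the lower bound in (2), and Section 4 proves the upper bound. Section 5 draws consequences for batch multistart and for sufficient-decrease methods. Section 6 lists the questions that remain open.

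## 2 Background

We begin with related complexity results and then recall the classical upper bounds in the form needed later.

### 2.1 Complexity of finding stationary points

Steepest descent needs $O(\epsilon^{-2})$ iterations to find an $\epsilon$-stationary point. Cartis, Gould, and Toint [5] showed that this exponent is sharp for that method on an unbounded domain. Carmon, Duchi, Hinder, and Sidford [4] showed that it is sharp for all methods when the dimension may grow with $1/\epsilon$.

On a cube of fixed dimension, faster methods exist. Vavasis [12] obtained $O(\epsilon^{-2n/(n+2)})$ queries, and used a winding valley to prove a deterministic lower bound of $\Omega(\epsilon^{-1/2})$ for $n=2$. Bubeck and Mikulincer [3] matched that lower bound up to a logarithmic factor, which Hollender and Zampetakis [8] removed. These methods do not produce a descent path from a given point. The query lower bounds rest on hiding information, so they do not restrict a solver that knows $f$.

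The closest earlier result is due to Jarre [9]. He showed that on Nesterov's Chebyshev–Rosenbrock polynomial, every piecewise linear descent path from a certain point to the minimizer has exponentially many segments in $n$. That result concerns one function in each dimension and gives no rate in $\epsilon$ for fixed $n$. Our example borrows its chain of residuals from Nesterov's function and adds two devices, gates and a fine meander, to reach the exponent in (2).

Our upper bound is in the spirit of the length–area method [1], and it uses the idea of deforming a curve onto a grid [7]. We are not aware of an earlier proof of either half of (2).

### 2.2 Notation

Superscripts index iterates, and subscripts index coordinates. The norm $\|\cdot\|$ is Euclidean. The letters $c$ and $C$ denote positive constants that depend only on $n$ and may change from line to line.

**Assumption 1.** *The dimension satisfies $n\ge2$, the function $f$ is continuously differentiable on $\mathcal D$, and $\|\nabla f(x)-\nabla f(x')\|\le\|x-x'\|$ for all $x,x'\in\mathcal D$.*

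For a cube of side $D$ and a Lipschitz constant $L$, rescaling replaces $\epsilon$ by $\epsilon/(LD)$.

Let $\chi(x)$ be the maximum of $0$ and the numbers $-\nabla f(x)\cdot v$, where $v$ ranges over the coordinate directions $\pm e_i$ that are feasible at $x$. This is the maximum norm of the projected gradient. We call $x$ *$\epsilon$-stationary* if $\chi(x)\le\epsilon$, and *stationary* if $\chi(x)=0$.

Points $x^0,\dots,x^N\in\mathcal D$ are the vertices of a *strictly descent path with $N$ steps* if $t\mapsto f(x^k+t(x^{k+1}-x^k))$ is nonincreasing on $[0,1]$ for each $k<N$. This is the monotonicity condition of [10, Assumption 2(A)].

We also use the sufficient-decrease condition

$$f(x^k)-f(x^{k+1})\ge\sigma\|x^{k+1}-x^k\|^2.\tag{3}$$

Under Assumption 1, condition (3) with $\sigma\ge1/2$ implies strict descent. Indeed, $\varphi(t)=f(x+tp)$ satisfies $\varphi'(t)\le\varphi(1)-\varphi(0)+\|p\|^2/2$ on $[0,1]$.

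### 2.3 Previous upper bounds

The following form of steepest coordinate descent gives the classical bound. It is also the path that we shorten in Section 4.

First consider each coordinate $i$ with $\max_{\mathcal D}|\partial_if|>\sqrt n+1$. Then $|\partial_if|>1$ throughout $\mathcal D$, so one step moves this coordinate to its downhill bound and satisfies (3) with $\sigma=1$. We call these at most $n$ steps *preliminary*.

Next, while $\chi(x)>\epsilon$, move along a feasible coordinate direction attaining $\chi(x)$. End the move after a distance $\epsilon/2$, or earlier if that coordinate reaches a bound. Throughout a move from $x$, the decrease of $f$ per unit length is at least

$$\chi(x)/2>\epsilon/2.\tag{4}$$

The coordinates set in the preliminary steps never move again. Hence the remaining decrease of $f$ is at most $n(\sqrt n+1)$, and the total length of the moves is $O(1/\epsilon)$.

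After a move in coordinate $i$ ends at a bound, $\partial_if$ must change by at least $\epsilon$ before that coordinate moves again. This requires a path length of at least $\epsilon$. Thus, for $\epsilon\le1$, the process reaches an $\epsilon$-stationary point in $O(\epsilon^{-2})$ moves. We call the path formed by these moves the *reference path*.

Vavasis's bound comes from abandoning the starting point, and it needs only function values. The best point of a grid of mesh $s$ has a value within $O(s^2)$ of the global minimum. From there, coordinate search with sufficient decrease on a refined grid of mesh about $\epsilon$ stops after $O(s^2/\epsilon^2)$ moves. Taking $s$ of order $\epsilon^{2/(n+2)}$ gives $O(\epsilon^{-2n/(n+2)})$ evaluations. This exponent is smaller than $2-1/n$ for every $n$.

## 3 A function on which strictly descent runs are long

**Theorem 1.** *For each $n\ge2$ there are constants $c,C,\epsilon_0>0$ with the following property. For every $\epsilon\in(0,\epsilon_0]$, there is a $C^\infty$ function $f$ satisfying Assumption 1 such that:*

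- *(A) The only stationary point of $f$ is its global minimizer, which lies in the interior of $\mathcal D$.*
- *(B) Every $\epsilon$-stationary point has $x_1\le C\epsilon^{1/n}$.*
- *(C) If $\theta\ge C\epsilon^{1/n}$, then every strictly descent path with $x^0_1-x^N_1\ge\theta$ has at least $c\,\theta\,\epsilon^{-(2-1/n)}$ distinct vertices.*

The function has a valley of length about $K^{n-1}$, where $K$ is of order $\epsilon^{-1/n}$. A valley alone is not enough, because a path can stay at a nearly constant height on the wall and then cut across lower turns. We prevent this with *gates*, which are hyperplanes on which $f$ is constant and lower than the walls that follow. We then add a *meander* at scale $\epsilon$, which makes long straight steps lose too much height.

### 3.1 The construction

Fix $C^\infty$ functions of one variable with the following properties.

- $T$ is 1-periodic with values in $(0,1)$, $T'(0)=0$, and $T(s)=s$ on $[1/8,7/8]$.
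- $b$ is 1-periodic with values in $[0,1]$, $b(0)=0$, and $b=1$ on $[1/8,7/8]$.
- $\alpha'<0$ on $[0,1/2)$, $\alpha'>0$ on $(1/2,\infty)$, and $\alpha(s)=s$ for $s\ge1$.
- $\Phi$ is even, $\Phi(u)=u^2$ on $[-1,1]$, $0\le\Phi''\le2$, and $\Phi''=0$ outside $[-2,2]$.
- $\beta$ has values in $[0,1]$, equals 1 on $[0.4,0.6]$, and is supported in $(0.3,0.7)$.

Also fix a smooth $\zeta:\mathbb R^{n-1}\to[0,1]$ that equals 1 on $\{\|y\|\le0.02\}$ and is supported in $\{\|y\|<0.04\}$.

Let $K\ge10$ be an integer, sufficiently large in terms of $n$. Set $\delta=10^{-n-3}$ and $\eta=K^{-n}$, and define

$$r_i(x)=x_{i+1}-T(Kx_i)\quad(1\le i<n),\qquad f_0(x)=K^{-2}\Big[\delta\,\alpha(Kx_1)+b(Kx_1)\|r(x)\|^2\Big].$$

The gates are the hyperplanes on which $Kx_1$ is an integer.

Call $k\in\mathbb Z^{n-1}$ *admissible* if $1\le k_1\le K-1$ and $0.4K\le k_i\le0.6K$ for $2\le i<n$. For such $k$ and for $i<n$, define the affine functions

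$$s_i=Kx_i-k_i,\qquad y_i=K^{-1}\big(x_{i+1}-s_i-\tfrac12\delta K^{1-i}\big).$$

The linear part of $x\mapsto(y,x_n)$ and its inverse both have norm at most 2. Define the cell and the tube

$$\mathcal C_k=\{x\in\mathcal D:\ s_i\in[1/4,3/4]\text{ for all }i<n\},\qquad \mathcal Z_k=\{x:\ K\|y\|\le0.04,\ 0.3\le x_n\le0.7\}.$$

On $\mathcal Z_k$, the inclusion $x_{i+1}\in[0.3,0.7]$ implies $s_i\in[1/4,3/4]$. For $i\ge2$, this in turn implies $x_i\in[0.3,0.7]$. Downward induction gives $\mathcal Z_k\subset\mathcal C_k\cap\operatorname{int}\mathcal D$. The cells are pairwise disjoint and miss the gates.

On $\mathcal C_k$ we have $Kx_i=k_i+x_{i+1}-r_i$ for $i<n$, and therefore

$$Kx_1=\text{const}+K^{2-n}x_n-\sum_{i<n}K^{1-i}r_i.$$

Completing squares gives

$$f_0=\text{const}+\delta\eta x_n+\|y\|^2\qquad\text{on }\mathcal C_k.\tag{5}$$

The meander is $m(x_n)=\beta(x_n)\cos(\pi x_n/\eta)$. On each tube set

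$$\omega=\eta^2\zeta(Ky)\big[\Phi(y_1/\eta-m(x_n))-\Phi(y_1/\eta)\big],$$

and set $\omega=0$ elsewhere. This function is smooth. Since $\Phi'$ and $\Phi''$ are bounded and $K\le1/\eta$,

$$|\omega|\le C\eta^2,\qquad\|\nabla\omega\|\le C\eta,\qquad\|\nabla^2\omega\|\le C.\tag{6}$$

Let $f_1=f_0+\omega$. Its Hessian is bounded independently of $K$.

The function $\Xi(u)=u^2-\Phi(u)$ is convex and vanishes on $[-1,1]$. Writing $u=y_1/\eta$, on the part of $\mathcal Z_k$ where $K\|y\|\le0.02$ we have

$$f_1=\text{const}+\delta\eta x_n+\sum_{i=2}^{n-1}y_i^2+\eta^2\big[\Xi(u)+\Phi(u-m(x_n))\big].\tag{7}$$

### 3.2 Stationary points

**Lemma 1.** *The function $f_1$ has exactly one stationary point, which is interior. Moreover, $\chi(x)\ge c\eta$ for $f_1$ whenever $x_1\ge1/K$.*

*Proof.* With the convention $r_n=0$,

$$K^2\partial_if_0=2b\,\big(r_{i-1}-KT'(Kx_i)r_i\big)\quad(i\ge2),\qquad K\partial_1f_0=\delta\alpha'+b'\|r\|^2-2b\,T'(Kx_1)r_1.$$

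Here $\alpha'$, $b$, and $b'$ are evaluated at $Kx_1$. The functions $T'$, $b$, and $b'$ vanish at integers, and $0<T<1$. Hence $\partial_if_0\le0$ when $x_i=0$, and $\partial_if_0\ge0$ when $x_i=1$. Since $\omega$ vanishes near the boundary, $\chi=\|\nabla f_1\|_\infty$ on all of $\mathcal D$.

First consider a point outside the tubes at which $\|\nabla f_0\|_\infty=\lambda\eta$ with $\lambda\le1$. Taking $i=n,n-1,\dots,2$ in the first formula gives $b|r_j|\le C\lambda K^{1-j}$ for all $j<n$. Thus $b\|r\|\le C\lambda$.

Because $b$ is nonnegative with a bounded second derivative, $|b'|\le C\sqrt b$. As $r$ is bounded, it follows that $|b'|\|r\|^2\le C\sqrt\lambda$. The second formula now gives

$$\delta|\alpha'(Kx_1)|\le C\sqrt\lambda.$$

If $x_1\ge1/K$, then $\alpha'=1$, and so $\lambda\ge c$. If $\lambda=0$, then $Kx_1=1/2$, $b=1$, and $r=0$. These equations determine one interior point, and that point is stationary.

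Inside a tube, use the coordinates $(y,x_n)$. Where $K\|y\|\ge0.02$, equations (5) and (6) give $\|\nabla_yf_1\|\ge0.04/K-C\eta\ge\eta$. Elsewhere in the tube, (7) gives

$$\partial_{y_1}f_1=\eta\big[\Xi'(u)+\Phi'(u-m)\big],\qquad\partial_{x_n}f_1=\delta\eta-\eta^2m'\,\Phi'(u-m).$$

If $\Xi'(u)\ne0$, then $|u|>1\ge|m|$, so the two terms in the bracket have the same sign. Hence $\eta|\Phi'(u-m)|\le|\partial_{y_1}f_1|$ in all cases. Since $|m'|\le C/\eta$, we obtain $\partial_{x_n}f_1\ge\delta\eta-C|\partial_{y_1}f_1|$. Therefore $\|\nabla f_1\|_\infty\ge c\eta$. $\square$

### 3.3 Counting steps

**Lemma 2.** *Let $1\le k_1\le K-1$. A strictly descent path for $f_1$ that passes from the gate $Kx_1=k_1+1$ to the gate $Kx_1=k_1$ has at least $\frac12 10^{-n}K^{2n-2}$ distinct vertices strictly between these gates.*

*Proof.* Restrict the path to an arc that joins the two gates and stays between them. On a gate with $Kx_1\ge1$, we have $f_1=\delta x_1/K$. The total decrease along the arc is therefore $\delta K^{-2}$.

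Monotonicity and (6) give $b\|r\|^2\le\delta+CK^2\eta^2\le2\delta$ on the arc. Consequently,

$$\|r\|\le0.01\quad\text{at every point of the arc with }s_1\in[1/4,3/4].\tag{8}$$

Fix an admissible $k$ with first entry $k_1$. We claim that for each $i<n$ there is a subarc on which $s_1,\dots,s_i$ stay in $[1/4,3/4]$ and $s_i$ attains both endpoints of that interval. For $i=1$ this follows from continuity.

On such a subarc, (8) shows that $x_{i+1}=s_i+r_i$ takes every value in $[0.3,0.7]$. If $i+1<n$, this range includes all values of $x_{i+1}$ for which $s_{i+1}\in[1/4,3/4]$. Passing to a smaller subarc proves the claim for $i+1$.

For $i=n-1$ we obtain a subarc in $\mathcal C_k$ on which $x_n$ takes every value in $[0.3,0.7]$. On it, $K\|y\|\le\|r\|+\delta\le0.02$. For each integer $j$ with $[4j\eta,(4j+3)\eta]\subset[0.4,0.6]$, select a further subarc on which $x_n$ stays in this interval and runs from one end to the other. Call these subarcs *pieces*.

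The pieces belonging to different pairs $(k,j)$ are disjoint as sets. Their number is at least

$$(K/10)^{n-2}\cdot0.01\,\eta^{-1}=10^{-n}K^{2n-2}.$$

Suppose that a piece contains no vertex. It is then a segment, which we parametrize affinely by $z=x_n/\eta\in[4j,4j+3]$. Let $\varphi_\mu(z)$ be the right-hand side of (7) on this segment, with $m$ replaced by the constant $\mu$. Each $\varphi_\mu$ is convex.

Since $m=\cos\pi z$ on the piece, $f_1$ agrees with $\varphi_1$ at $4j$ and $4j+2$. It agrees with $\varphi_{-1}$ at $4j+1$ and $4j+3$, and with $\varphi_0$ at $z_0=4j+3/2$. By convexity, the maximum of $f_1$ on the piece is at least

$$\max\{\varphi_1(z_0),\varphi_{-1}(z_0)\}=\varphi_0(z_0)+\eta^2\big[\Phi(|u|+1)-\Phi(|u|)\big]\ge\varphi_0(z_0)+\eta^2,$$

where $u=u(z_0)$. The last inequality uses the convexity of $\Phi$ and $\Phi(1)-\Phi(0)=1$.

Because $f_1$ is monotone along the piece, it decreases there by at least $\eta^2$. At most $\delta K^{-2}/\eta^2=\delta K^{2n-2}$ pieces can do this. Every other piece contains a vertex. $\square$

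*Proof of Theorem 1.* Let $f$ be $f_1$ divided by a constant large enough for Assumption 1 to hold. By Lemma 1, there is a constant $c_0>0$ such that $\chi>c_0K^{-n}$ on $\{x_1\ge1/K\}$. Take $K=\lfloor(c_0/\epsilon)^{1/n}\rfloor$, which gives (B). A global minimizer is stationary, so Lemma 1 also gives (A).

If $\theta\ge6/K$, a path as in (C) crosses at least $\theta K-3\ge\theta K/2$ of the slabs in Lemma 2. It therefore has at least $c\theta K^{2n-1}$ distinct vertices, which proves (C). $\square$

## 4 A matching upper bound

**Theorem 2.** *If $f$ satisfies Assumption 1, $x^0\in\mathcal D$, and $0<\epsilon\le1$, then there is a path from $x^0$ to an $\epsilon$-stationary point with at most $C\epsilon^{-(2-1/n)}$ steps, each satisfying (3) with $\sigma=1$. In particular, this path is strictly descent.*

We take the preliminary steps of Section 2.3 and rename the resulting point $x^0$. Let $\gamma:[0,\ell]\to\mathcal D$ be the reference path, parametrized by arc length, and let $\bar x$ be its endpoint. We show that $\bar x$ itself can be reached in the stated number of steps.

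The proof assigns two numbers to each point of $\mathcal D$: its depth below $f(x^0)$ and the cost of reaching it. If $\bar x$ is expensive to reach, a winding-number argument shows that these pairs cover a large area in the plane. A differential inequality limits that area.

### 4.1 A continuous step count

Fix $\kappa>0$. For a polygonal path $p$ in $\mathcal D$, parametrized by arc length, let $\varsigma=-(f\circ p)'$ be its rate of descent. Define its *cost* to be

$$\int\frac{ds}{\max\{\kappa,\varsigma(s)\}}.$$

Let $F(x)$ be the infimum of the costs of polygonal paths from $x^0$ to $x$. The function $F$ is $(1/\kappa)$-Lipschitz, and its increase along any path is at most the cost of that path. Set

$$\tau(x)=f(x^0)-f(x),\qquad\Psi(x)=(\tau(x),F(x))\in\mathbb R^2.$$

None of the constants below depends on $\kappa$.

**Lemma 3.** *Let $N$ be an integer. If $F(\bar x)<N$ for every $\kappa>0$, then there are points $x^0,\dots,x^N=\bar x$ in $\mathcal D$ that satisfy (3) with $\sigma=1$.*

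*Proof.* Cut a path of cost less than $N$ into $N$ arcs of cost at most 1. On one such arc, the set where $\varsigma<\kappa$ has length at most $\kappa$. Let $l$ be the length of the rest. The Cauchy–Schwarz inequality gives

$$l^2\le\int_{\varsigma\ge\kappa}\varsigma\,ds\int_{\varsigma\ge\kappa}\frac{ds}{\varsigma}\le\int_{\varsigma\ge\kappa}\varsigma\,ds.$$

Thus $f$ decreases along the arc by at least $l^2-\kappa\max_{\mathcal D}\|\nabla f\|$, while the ends of the arc are at most $l+\kappa$ apart. Now let $\kappa\to0$ along a sequence for which the $N+1$ cut points converge. $\square$

### 4.2 An area estimate

We use standard facts about Lipschitz maps [6]. They are differentiable almost everywhere, their gradients vanish almost everywhere on each level set, and the divergence theorem holds for them. In addition, the area of the image of a planar set is at most the integral of the absolute Jacobian over that set. We write $|\cdot|$ for area.

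Let $h>0$ and $B\ge1$. Let $I_1,\dots,I_M$ be disjoint closed intervals of length $h$, listed in increasing order, and define

$$Q_j=I_j\times[(j-1)B,\,jB],\qquad U=\bigcup_{j=1}^MQ_j.\tag{9}$$

A *patch* is a triangle or a square contained in $\mathcal D$. The following estimate does not depend on $M$.

**Lemma 4.** *Let $P$ be a patch of diameter at most $\rho$. Let $g$ be the gradient of $f$ within the plane of $P$, and let $G=\rho+\max_P\|g\|$. Then*

$$|\Psi(P)\cap U|\le C\rho\sqrt{B\min\{\rho G,\ h+\rho^2\}}.$$

*Proof.* A degenerate patch has an image of area zero, so assume that $P$ is nondegenerate. Let $a$ be the gradient of $F|_P$, which exists at almost every interior point of $P$.

Comparison with the cost of a short segment gives $a\cdot v\le1/(-g\cdot v)$ for each unit vector $v$ in the plane with $g\cdot v<0$. Hence $(a\cdot v)(-g\cdot v)\le1$ for every unit vector $v$ in the plane. The largest eigenvalue of this quadratic form is $(\|a\|\|g\|-a\cdot g)/2$, so $\|a\|\|g\|\le2+a\cdot g$. The Jacobian $J$ of $\Psi|_P$ therefore satisfies

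$$J^2=\|a\|^2\|g\|^2-(a\cdot g)^2\le4(1+a\cdot g).\tag{10}$$

In particular, $1+a\cdot g\ge0$.

Let $S(t)$ be $1/h$ times the length of $(-\infty,t]\cap\bigcup_jI_j$. Let $u$ be the function $F/B-S(\tau)$, truncated to $[-2,2]$. Put $V=\{x\in P:|u(x)|<2\}$ and $E=P\cap\Psi^{-1}(U)$. On $\Psi^{-1}(Q_j)$, both $F/B$ and $S(\tau)$ lie in $[j-1,j]$, so $E\subset V$.

Almost everywhere outside $V$ we have $\nabla u=0$. Almost everywhere in $V$ we have

$$g\cdot\nabla u=\frac{a\cdot g}{B}+S'(\tau)\|g\|^2.$$

The finitely many breakpoints of $S$ cause no difficulty, because $g=0$ almost everywhere on the corresponding level sets. Since $1+a\cdot g$ and $S'$ are nonnegative,

$$\int_E\Big(\frac{1+a\cdot g}{B}+\frac{\|g\|^2}{h}\Big)\le\frac{|P|}{B}+\int_Pg\cdot\nabla u\le C\rho G.\tag{11}$$

The last step is an integration by parts. It uses $|u|\le2$, $|\operatorname{div}g|\le2$, $|P|\le\rho^2$, and the bound $4\rho$ on the perimeter of $P$.

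By (10), (11), and the Cauchy–Schwarz inequality,

$$|\Psi(P)\cap U|\le\int_E|J|\le C\sqrt{|E|\,B\rho G}.$$

The first bound follows from $|E|\le\rho^2$. If $G\le4\rho$, the first bound implies the second. If $G>4\rho$, then $\|g\|\ge G/2$ throughout $P$. In that case (11) gives $|E|\le Ch\rho/G$, which yields the second bound. $\square$

### 4.3 Filling a loop with patches

Let $\Sigma$ be the segment from $\bar x$ to $x^0$, and let $\Gamma$ be the closed curve formed by $\gamma$ followed by $\Sigma$.

Suppose that $0<R\le1$ and that $\ell/R$ is a positive integer. For each $\rho\in\{R,R/2,R/4,\dots\}$, cut $\gamma$ into consecutive arcs of length $\rho$, called *blocks*. The *face* of a block is the smallest face of $\mathcal D$ containing it, which may be $\mathcal D$ itself.

**Lemma 5.** *There is a countable family of patches with the following properties.*

- *(A) It consists of at most $CR^{-n}$ coarse patches of diameter at most $CR$, together with at most $C$ patches for each block. The patches of a block of length $\rho$ lie in its face, within distance $C\rho$ of its first point.*
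- *(B) Every point $q\notin\Psi(\Gamma)$ about which $\Psi\circ\Gamma$ has nonzero winding number lies in $\Psi(P)$ for some patch $P$ of the family.*

*Proof.* Give each block the triangle spanned by its two ends and its midpoint in arc length. Let $\Gamma_\rho$ be the closed polygon through the ends of the blocks of length $\rho$, closed by $\Sigma$. Then $\Gamma_{\rho/2}$ and $\Gamma_\rho$ differ by the boundaries of these triangles.

Subdivide $\Sigma$ into at most $C/R$ edges of length at most $R$. Round each vertex of $\Gamma_R$ to a nearest point of the grid of mesh $1/\lceil1/R\rceil$. Rounding leaves coordinates equal to 0 or 1 unchanged.

For each edge of $\Gamma_R$, join its rounded ends by a shortest grid path. The edge, this grid path, and the two rounding segments form a closed polygon, which we fill with a fan of at most $C$ triangles. These triangles lie in every face of $\mathcal D$ that contains the edge. Assign them to the corresponding block, or declare them coarse if the edge belongs to $\Sigma$. Finally, declare all two-dimensional grid squares coarse. This proves (A).

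Every closed grid path is a signed sum of boundaries of grid squares. Hence each $\Gamma_\rho$ is a finite signed sum of boundaries of patches. If $q$ lies in no set $\Psi(P)$, then the image of each such boundary has winding number zero about $q$, and so does $\Psi\circ\Gamma_\rho$. Since $\Gamma_\rho\to\Gamma$ uniformly, (B) follows. $\square$

For a block of length $\rho$, let $d$ be the decrease of $f$ along the *preceding* block of that length. Set $d=\infty$ for the first block. By (4),

$$d\ge\rho\epsilon/2.\tag{12}$$

**Lemma 6.** *Let $P$ be a patch of a block of length $\rho$ with $d<\infty$. The gradient of $f$ within $P$ has norm at most $C(\rho+d/\rho)$. On $P$, the function $\tau$ differs from its value at the first point of the block by at most $C(\rho^2+d)$.*

*Proof.* Let the block be $\gamma([s_0,s_0+\rho])$, and let $i$ be a coordinate that varies in its face. Then $0<\gamma_i(s)<1$ for some $s\in[s_0,s_0+\rho]$. Put $A=|\partial_if(\gamma(s))|-2\rho-\epsilon/2$, and suppose that $A>0$.

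On the parameter interval $[\max\{0,s_0-\rho-\epsilon/2\},\,s]$, the derivative $\partial_if$ has constant sign and magnitude at least $A$. Coordinate $i$ can move only downhill there, and it has not reached a bound at $s$. Its downhill direction is therefore feasible on the whole interval, so $\chi\ge A$ there.

Every move that overlaps the preceding block begins in this interval. Thus (4) gives $d\ge\rho A/2$, an inequality that also holds when $A\le0$. Together with (12), this shows that

$$|\partial_if(\gamma(s))|\le2\rho+3d/\rho.$$

By Assumption 1, the gradient along the face has norm at most $C(\rho+d/\rho)$ within distance $C\rho$ of the block. Both claims follow. $\square$

### 4.4 Completing the proof

*Proof of Theorem 2.* By Lemma 3, it suffices to show that $F(\bar x)\le C\epsilon^{1/n-2}$. If $\ell\le\epsilon^{1/n}$, this follows from $F(\bar x)\le2\ell/\epsilon$.

Otherwise choose $R\in[\epsilon^{1/n}/2,\ \epsilon^{1/n}]$ such that $\ell/R$ is an integer. Set

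$$h=\Lambda^2R^2,\qquad B=12h/\epsilon^2,\qquad M=\lfloor F(\bar x)/B\rfloor,$$

where $\Lambda\ge2$ will be chosen at the end. Until then, no constant depends on $\Lambda$. Note that $R\ge\epsilon/2$ and $B>1$.

*Choice of rectangles.* The function $\tau$ increases strictly along $\gamma$, so $\Psi\circ\gamma$ traces the graph of a continuous function $\phi$ with $\phi(0)=0$. By (4),

$$\phi(t')-\phi(t)\le4(t'-t)/\epsilon^2\qquad\text{for }t\le t'.$$

Thus $\phi$ rises by at most $B/3$ over an interval of length $h$.

For $j=1,\dots,M$, let $t_j$ be the first point at which $\phi$ equals $(j-\frac13)B$. Then $t_1\ge2h$ and $t_{j+1}-t_j\ge3h$. Use the intervals $I_j=[t_j-h,t_j]$ in (9). Over $I_j$, the graph of $\phi$ lies in the middle third of $Q_j$.

*The area that must be covered.* Cut $\Sigma$ into at most $C/R$ edges of length at most $R$, and consider one of them.

Suppose that the derivative of $f$ along the edge has magnitude less than $R$ somewhere. Then $\tau$ varies on the edge by at most $2R^2<2h$, so the image of the edge meets at most one $Q_j$.

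Otherwise, traversing any part of the edge downhill costs at most $1<B$. The image then cannot meet both $Q_j$ and $Q_{j'}$ with $j'\ge j+2$. In total, $\Psi(\Sigma)$ meets at most $C/R$ rectangles.

In each remaining rectangle, the closed curve $\Psi\circ\Gamma$ crosses once from left to right, within the middle third. Its winding numbers on the open top and bottom thirds therefore differ by one. At least one of them is nonzero, so Lemma 5 gives

$$\Big(M-\frac CR\Big)\frac{hB}{3}\le\sum_P|\Psi(P)\cap U|.\tag{13}$$

*The area that can be covered.* We divide the patches into three groups.

First, by the second bound in Lemma 4, the coarse patches contribute at most $CR^{1-n}\sqrt{Bh}$.

Second, consider the blocks with $d>h$. The total decrease of $f$ along $\gamma$ is at most $C$, so there are at most $1+C/h$ such blocks of each length $\rho$. Each contributes at most $C\rho\sqrt{Bh}$. Summing over $\rho$ and using $n\ge2$ gives at most

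$$C(1+1/h)R\sqrt{Bh}\le CR^{1-n}\sqrt{Bh}.$$

Third, consider the blocks with $d\le h$. By Lemma 6, the first bound in Lemma 4, and (12), such a block contributes at most

$$C\rho\sqrt{B(\rho^2+d)}\le C\sqrt B\,d\,\Big(\frac\rho\epsilon+\sqrt{\frac\rho\epsilon}\Big).$$

By Lemma 6, it contributes nothing unless the range of $\tau$ on the preceding block lies within distance $Ch$ of $\bigcup_jI_j$. For fixed $\rho$, these ranges have disjoint interiors and lengths $d$. The values of $d$ for the contributing blocks therefore sum to at most $CMh$. Summing over $\rho$ and using $R\ge\epsilon/2$, we find that the third group contributes at most

$$CMh\sqrt B\,R/\epsilon\le CMhB/\Lambda.$$

*Comparison.* Insert these three bounds into (13) and divide by $hB$. Since $\sqrt{Bh}\ge R^2/\epsilon$ and $\epsilon\le(2R)^n$,

$$M\le\frac CR+C\epsilon R^{-n-1}+\frac{CM}{\Lambda}\le\frac{C'}R+\frac{CM}{\Lambda},$$

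where $C'$ also depends only on $n$. Choose $\Lambda$, depending only on $n$, so that the last term is at most $M/2$. Then $M\le C/R$, and

$$F(\bar x)\le(M+1)B\le CR/\epsilon^2\le C\epsilon^{1/n-2}.\qquad\square$$

## 5 Consequences for local solvers

Theorem 1, applied to a starting point with $x_1^0=1$, and Theorem 2 together prove (2).

The functions in Theorem 1 satisfy Assumption 1 of [10], because they are smooth and their only local minimizer is interior. We therefore obtain a limit on the runs in that framework.

**Corollary 1.** *Fix $n\ge2$ and $\nu,\theta>0$ with $\nu+2\theta<1$. For sufficiently small $\epsilon$, let $f$ be the function in Theorem 1. Suppose that a method evaluates $w$ points per batch, and that its runs are strictly descent and use only evaluated points as iterates. Then no run started in $\{x_1\ge\nu+2\theta\}$ has an iterate within distance $\nu$ of the minimizer until the method has performed at least $c\,\theta\,\epsilon^{-(2-1/n)}/w$ batches.*

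*Proof.* By Theorem 1(B), the minimizer has first coordinate at most $\theta$ when $\epsilon$ is small. The run must therefore lower $x_1$ by at least $\theta$. By Theorem 1(C), this requires at least $c\,\theta\,\epsilon^{-(2-1/n)}$ distinct evaluated points. $\square$

These starting points fill a fraction $1-\nu-2\theta$ of the domain. Since $\epsilon$ is arbitrary, the length of a run cannot be bounded in terms of $n$, $\nu$, the number of minima, and the Lipschitz constant of the gradient. The corollary concerns individual runs. A multistart method may find the minimizer sooner by sampling a better starting point.

The exponent also governs methods that impose sufficient decrease instead of strict descent, such as the abstract descent methods of [2].

**Corollary 2.** *Fix $n\ge2$ and $\sigma\in(0,1]$. In the worst case over functions satisfying Assumption 1 and starting points in $\mathcal D$, the least number of steps satisfying (3) needed to reach an $\epsilon$-stationary point is $\Theta(\epsilon^{-(2-1/n)})$ as $\epsilon\to0$. The constants depend on $n$ and $\sigma$.*

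*Proof.* Theorem 2 gives the upper bound. For the lower bound, take the function $f$ from Theorem 1 with tolerance $\epsilon/\sigma$, and use the objective $\sigma f$. A step satisfying (3) for $\sigma f$ satisfies it for $f$ with constant 1, and is therefore strictly descent. $\square$

## 6 Conclusion

On a cube of fixed dimension $n\ge2$, and for objectives with a Lipschitz gradient, strict descent from a prescribed point to an $\epsilon$-stationary point takes $\Theta(\epsilon^{-(2-1/n)})$ steps in the worst case. Shared history, additional workers, and derivative information cannot lower this step count. Within the framework of [10], a better worst-case exponent requires weakening the descent assumption or allowing a run to be abandoned.

Several questions remain. Theorem 2 proves that a short path exists, and we do not know whether a derivative-free solver can find one with $O(\epsilon^{-(2-1/n)})$ evaluations. We have not optimized the dependence of the constants on $n$. Finally, the third derivatives of our example grow as $\epsilon\to0$, so the exponent may be smaller under uniform bounds on higher derivatives.

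## References

[1] Ahlfors, L.V.: Conformal Invariants: Topics in Geometric Function Theory. McGraw-Hill, New York (1973)

[2] Attouch, H., Bolte, J., Svaiter, B.F.: Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods. *Mathematical Programming* **137**, 91–129 (2013)

[3] Bubeck, S., Mikulincer, D.: How to trap a gradient flow. In: Proceedings of the 33rd Conference on Learning Theory (2020)

[4] Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. *Mathematical Programming* **184**, 71–120 (2020)

[5] Cartis, C., Gould, N.I.M., Toint, Ph.L.: On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM Journal on Optimization* **20**(6), 2833–2852 (2010)

[6] Evans, L.C., Gariepy, R.F.: Measure Theory and Fine Properties of Functions. CRC Press, Boca Raton (1992)

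[7] Federer, H., Fleming, W.H.: Normal and integral currents. *Annals of Mathematics* **72**(3), 458–520 (1960)

[8] Hollender, A., Zampetakis, M.: The computational complexity of finding stationary points in non-convex optimization. In: Proceedings of the 36th Conference on Learning Theory (2023)

[9] Jarre, F.: On Nesterov's smooth Chebyshev–Rosenbrock function. *Optimization Methods and Software* **28**(3) (2013)

[10] Larson, J., Wild, S.M.: A batch, derivative-free algorithm for finding multiple local minima. *Optimization and Engineering* (2016). DOI 10.1007/s11081-015-9289-7

[11] Rinnooy Kan, A.H.G., Timmer, G.T.: Stochastic global optimization methods, part I: Clustering methods. *Mathematical Programming* **39**(1), 27–56 (1987)

[12] Vavasis, S.A.: Black-box complexity of local minimization. *SIAM Journal on Optimization* **3**(1), 60–80 (1993)
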